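\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\bar{x}}
\newcommand{\ot}{\bar{t}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\hd}{\widehat{\partial}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
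\newenvironment{pf}{\noindent Proof: }{\hfill$\square$\medskip}

\begin{document}

\begin{center}
\textbf{LIPSCHITZ CONTINUITY OF DIRECTIONAL MINIMAL TIME FUNCTIONS:\\ EXACT CRITERIA AND EXCEPTIONAL DIRECTIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small \textbf{Abstract.} We characterize the local Lipschitz continuity of the \emph{directional minimal time function} at every point of its domain and compute its exact modulus, for any closed target in any normed space. This removes both the dimension restriction and the recession assumption from a theorem of Nam and Z\u{a}linescu. In separable spaces we deduce that, for all directions outside countably many boundaries of convex cones, the function is locally Lipschitz on every open set on which it is finite and continuous. This description of the exceptional directions is sharp in $\R^n$. A corresponding theorem is proved for linear control systems with arbitrary closed targets, and an application to facility location is given.}

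\medskip
\noindent{\bf Key words.} Directional minimal time functions, Lipschitz modulus, normal cones, generic regularity, time optimal control, location problems.

\section{Introduction and Preliminaries}

Fix a real normed space $X$, a nonempty closed target $\Omega\subseteq X$ and a direction $v\neq0$. The directional minimal time function
\begin{equation}\label{T}
T(x)=T_v(x;\Omega):=\inf\{t\geq0\mid x+tv\in\Omega\}
\end{equation}
was studied by Nam and Z\u{a}linescu \cite{nz} in connection with a location problem. For $\ox\in\dom T$, put $\tx:=\ox+T(\ox)v$. Their Lipschitz criterion \cite[Theorem 4.7]{nz}, stated in finite dimensions, concerns the condition
\begin{equation}\label{old}
\{v\}^+\cap N(\tx;\Omega)=\{0\},
\end{equation}
where $N$ is the limiting normal cone and $\{v\}^+:=\{x^*\in X^*\mid\la x^*,v\ra\geq0\}$. If $\ox\in\Omega$, then (\ref{old}) is equivalent to the Lipschitz continuity of $T$ around $\ox$. If $\ox\notin\Omega$, it is sufficient, and it is necessary when $v$ lies in the recession cone $\Omega_\infty:=\{u\mid\Omega+\R_+u\subseteq\Omega\}$. That assumption excludes every bounded target, and necessity fails without it \cite[Example 4.8]{nz}.

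Our first aim is a criterion that is exact at all points. No condition on $N(\tx;\Omega)$ alone can achieve this (Example \ref{ex}). We use instead the local connected component of $X\setminus\Omega$ through which the ray arrives at $\tx$. It gives rise to convex cones $C_r\subseteq X$, $r>0$, and to a cone $\cN\subseteq N(\tx;\Omega)$. In every normed space, the Lipschitz modulus turns out to be
\[
\lip T(\ox)=\inf_{r>0}\frac1{\dist(v,X\setminus C_r)}
\]
(Theorem \ref{primal}). In finite dimensions, $T$ is Lipschitz around $\ox$ if and only if $\{v\}^+\cap\cN=\{0\}$. In Asplund spaces one adds a normal compactness condition, which is also necessary (Theorem \ref{dual}).

Our second aim is to show that for most directions the criterion reduces to continuity. If $X$ is separable, there are countably many closed convex cones, depending only on $\Omega$, with the following property. When $v$ lies on none of their boundaries, one has for \emph{every} $\ox$
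\[
T\mbox{ is Lipschitz around }\ox\iff T\mbox{ is finite and continuous on a neighborhood of }\ox
\]
(Theorem \ref{generic}). In the plane, only countably many rays are excluded. In $\R^n$, any countable union of such boundaries consists, apart from the origin, of exceptional directions of a single compact target (Theorem \ref{sharp}). The equivalence extends to every linear control system with a compact convex control set, with a constant drift in the role of $v$ (Theorem \ref{control}).

Several earlier works are close to these results. Tammer and Z\u{a}linescu \cite{tz} characterized the Lipschitz continuity of scalarization functions under free disposal. Nam and Lafferriere \cite{nl} carried the approach of \cite{nz} over to compact convex sets of velocities; the equivalence in \cite[Corollary 3.6]{nl} concerns points of the target, as do the Petrov-type conditions of control theory \cite{wz}. Subdifferentials for general constant dynamics are treated in \cite{it,mn,nc}; there the enlargements $\{T\leq r\}$, which depend on the function itself, are a standard tool outside the target. Non-Lipschitz points outside the target were described in \cite{cnn} for normal linear systems and certain planar systems with a point target, and in \cite{cmn} for a class of differential inclusions with $C^{1,1}$ targets. Ball and Zarnescu \cite{bz} proved that the directions in which the boundary of a $C^0$ domain is locally a graph form a convex set, and used this to find Lipschitz portions of the boundary. Their staircase argument reappears in Proposition \ref{cone}. Nested components at a boundary point are familiar from the theory of prime ends. We know of no earlier form of Theorems \ref{generic}, \ref{sharp} and \ref{control}.

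Our notation follows \cite{mor,nz}. The Fr\'echet normal cone $\hN(w;S)$ consists of the $x^*$ with $\la x^*,x-w\ra\leq o(\|x-w\|)$ for $x\in S$. The Fr\'echet subdifferential $\hd\psi(x)$ consists of the $x^*$ with $\la x^*,h\ra\leq\psi(x+h)-\psi(x)+o(\|h\|)$. The limiting normal cone $N(w;S)$ collects the weak$^*$ limits of sequences $x_k^*\in\hN(w_k;S)$ with $S\ni w_k\to w$. The set $S$ is \emph{sequentially normally compact} (SNC) at $w$ if every such sequence with weak$^*$ limit $0$ converges to $0$ in norm. For $x_k^*\in\hd\psi(x_k)$ with $x_k\to\ox$ and $\psi(x_k)\to\psi(\ox)$, the weak$^*$ limits of $x_k^*$ form $\partial\psi(\ox)$, and those of $\lambda_kx_k^*$ with $\lambda_k\downarrow0$ form $\partial^\infty\psi(\ox)$.

A function is \emph{continuous around} (resp.\ \emph{Lipschitz around}) $\ox$ if it is finite and continuous (resp.\ Lipschitz) on some neighborhood of $\ox$. The modulus $\lip\psi(\ox)\in[0,\infty]$ is the infimum of the Lipschitz constants of $\psi$ on neighborhoods of $\ox$.

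Suppose that $X$ is Asplund. Then bounded sequences in $X^*$ have weak$^*$ convergent subsequences, and the following facts hold for a lower semicontinuous $\psi:X\to(-\infty,\infty]$ that is finite at $\ox$.
\begin{itemize}
\item[(F1)] If $\gamma>0$, $\ell\geq 0$, and $\|x^*\|\leq\ell$ whenever $x^*\in\hd\psi(x)$, $\|x-\ox\|<\gamma$ and $|\psi(x)-\psi(\ox)|<\gamma$, then $\lip\psi(\ox)\leq\ell$ \cite[Theorem 3.52]{mor}.
\item[(F2)] The relations $x^*\in\partial\psi(\ox)$ and $x^*\in\partial^\infty\psi(\ox)$ hold exactly when $N((\ox,\psi(\ox));\epi\psi)$ contains $(x^*,-1)$ and $(x^*,0)$, respectively \cite[Theorems 2.34, 2.35, 2.38]{mor}.
\end{itemize}

Section 2 introduces arrival sides and their cones, and Section 3 relates them to subgradients. The main theorems are proved in Section 4. Section 5 contains the applications to control and location problems.

From now on, $B(x;r)$ is an open ball, $\{v\}^\perp:=\{x^*\mid\la x^*,v\ra=0\}$, and
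\[
\ox\in\dom T,\qquad\ot:=T(\ox),\qquad\Pi(x):=x+T(x)v,\qquad\tx:=\Pi(\ox).
\]
We use freely the elementary facts in \cite[Section 2]{nz}: $T$ is lower semicontinuous, it vanishes exactly on $\Omega$, $\Pi(x)\in\Omega$ for $x\in\dom T$, and for $s\geq0$,
\begin{equation}\label{shift}
T(x-sv)\leq T(x)+s,\quad\mbox{with equality if }[x-sv,x]\cap\Omega=\emptyset.
\end{equation}

\section{General Properties of Arrival Sides}

We begin with the part of the complement of $\Omega$ that matters for $T$ near $\ox$.

\begin{Definition}\label{side}{\rm Let $W$ be an open neighborhood of $\tx$. If $\ox\notin\Omega$, the \emph{arrival side} $U_W$ is the connected component of $W\setminus\Omega$ that contains $\tx-sv$ for all small $s>0$. If $\ox\in\Omega$, we set $U_W:=W\setminus\Omega$. In both cases $S_W:=X\setminus U_W$. For $W=B(\tx;r)$ we write $U_r$ and $S_r$.}
\end{Definition}

The set $U_W$ is open, and $S_W$ is a closed set containing $\Omega$. A connected subset of $W\setminus\Omega$ that meets $U_W$ lies in $U_W$. Moreover, $U_{W'}\subseteq U_W$ when $W'\subseteq W$.

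For an open convex set $W$ and an open subset $U\subseteq W$, define
\begin{equation}\label{C1}
C(W,U):=\{u\in X\mid w+tu\notin U\mbox{ for all }w\in W\setminus U,\ t\geq0\}.
\end{equation}
Equivalently, $u\in C(W,U)$ if and only if
\begin{equation}\label{C2}
[\,z\in U,\ t\geq0,\ z-tu\in W\,]\Longrightarrow z-tu\in U.
\end{equation}
This localizes the recession cone, since $C(X,X\setminus\Omega)=\Omega_\infty$. We put $C_r:=C(B(\tx;r),U_r)$.

\begin{Proposition}\label{cone} The following hold:\\[1ex]
{\rm(1)} $C(W,U)$ is a closed convex cone.\\
{\rm(2)} If $u\in C(W,U)$, $w\in W\setminus U$ and $x^*\in\hN(w;X\setminus U)$, then $\la x^*,u\ra\leq0$.\\
{\rm(3)} If $W'\subseteq W$ are open convex neighborhoods of $\tx$, then $C(W,U_W)\subseteq C(W',U_{W'})$.
\end{Proposition}
\begin{pf} Since $U$ is open, (\ref{C1}) defines a closed cone. Assertion (2) is also immediate from (\ref{C1}).

For convexity, let $u_1,u_2\in C(W,U)$, $z\in U$, $t\geq0$ and $z':=z-t(u_1+u_2)\in W$. Go from $z$ to $z'$ in $2k$ steps, equal alternately to $-tu_1/k$ and $-tu_2/k$. The compact segment $[z,z']$ lies in the open set $W$, so all the vertices lie in $W$ when $k$ is large. By (\ref{C2}) and induction, they lie in $U$. Hence $u_1+u_2\in C(W,U)$.

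For (3), let $u\in C(W,U_W)$, $z\in U_{W'}$, $t\geq 0$ and $z-tu\in W'$. By (\ref{C2}), the segment $[z,z-tu]$ lies in $W'\cap U_W\subseteq W'\setminus\Omega$. It contains $z$, so it lies in $U_{W'}$.
\end{pf}

The next lemma says that a ray starting near $\ox$ cannot leave the arrival side without meeting the target. It requires no regularity of $T$.

\begin{Lemma}\label{exit} For every open neighborhood $W$ of $\tx$, there is $\eta>0$ such that
\[
[\,\|x-\ox\|<\eta,\ t\geq0,\ |t-\ot|<\eta,\ x+tv\in S_W\,]\Longrightarrow T(x)\leq t.
\]
\end{Lemma}
\begin{pf} If $\ox\in\Omega$, take $\eta$ so small that $x+tv\in W$, and note that $W\cap S_W\subseteq\Omega$.

Let $\ox\notin\Omega$. Choose $r>0$ with $B(\tx;r)\subseteq W$, and $s\in(0,\ot)$ with $s\|v\|<r/2$. Then $\tx-sv\in U_W$. Take $\eta\in(0,\min\{s,r/2\})$ with $B(\tx-sv;\eta)\subseteq U_W$. Suppose that $\|x-\ox\|<\eta$, $|t-\ot|<\eta$ and $t<T(x)$. Since $0<\ot-s<t<T(x)$, the segment from $x+(\ot-s)v$ to $x+tv$ misses $\Omega$. It lies in $B(\tx;r)$ and starts in $U_W$. Thus $x+tv\in U_W$.
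\end{pf}

\begin{Lemma}\label{key} Suppose that $T$ is finite and continuous on $B(\ox;\rho)$, and let $W\subseteq B(\tx;\rho)$ be an open convex neighborhood of $\tx$. Then:\\[1ex]
{\rm(1)} $T(z-\ot v)>\ot$ for all $z\in U_W$.\\
{\rm(2)} $v\in C(W,U_W)$.\\
{\rm(3)} If $T$ has Lipschitz constant $\ell$ on $B(\ox;\rho)$, then $v+e\in C(W,U_W)$ whenever $\ell\|e\|\leq1$.
\end{Lemma}
\begin{pf} The function $g(z):=T(z-\ot v)-\ot$ is continuous on $W$. If $g(z)=0$, then $z\in\Omega$. If $g(z)>0$, then neither $z$ nor $z-\ot v$ belongs to $\Omega$.

When $\ox\in\Omega$, one has $g=T$ and (1) is clear. Otherwise, $g$ has no zero on the connected set $U_W$, and (\ref{shift}) gives $g(\tx-sv)=s$ for small $s>0$. This proves (1).

Let $u:=v$ in case (2) and $u:=v+e$ in case (3). If $y\in W$ and $g(y)>0$, then (\ref{shift}) gives $g(y-sv)=g(y)+s$ for small $s>0$. In case (3), also $|g(y-su)-g(y-sv)|\leq\ell s\|e\|\leq s$. In both cases, therefore,
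\begin{equation}\label{mono}
g(y-su)\geq g(y)\quad\mbox{for all small }s>0.
\end{equation}
Now let $z\in U_W$, $t\geq0$ and $z-tu\in W$. By continuity, there is a largest $\sigma\in[0,t]$ such that $g(z-su)\geq g(z)$ for all $s\in[0,\sigma]$. Since $g(z)>0$, applying (\ref{mono}) at $y=z-\sigma u$ shows that $\sigma=t$. Hence $g>0$ on $[z,z-tu]$. This segment then lies in $W\setminus\Omega$, and so in $U_W$. We have verified (\ref{C2}).
\end{pf}

\section{Generalized Differentiation on the Arrival Side}

The dual object that replaces $N(\tx;\Omega)$ is the \emph{arrival normal cone}
\begin{equation}\label{N}
\cN=\cN_v(\ox;\Omega):=\bigcap_WN(\tx;S_W),
\end{equation}
where $W$ runs over the open neighborhoods of $\tx$. If $\ox\in\Omega$, then $\cN=N(\ox;\Omega)$. The following lemma shows that any neighborhood base can be used in (\ref{N}).

\begin{Lemma}\label{nested} Let $W'\subseteq W$ be open neighborhoods of $\tx$. If $w\in W'\cap S_{W'}$ and $0\neq x^*\in\hN(w;S_{W'})$, then $w\in\Omega$ and $x^*\in\hN(w;S_W)\subseteq\hN(w;\Omega)$. Consequently,
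\[
N(\tx;S_{W'})\subseteq N(\tx;S_W)\subseteq N(\tx;\Omega).
\]
\end{Lemma}
\begin{pf} If $w\notin\Omega$, a small ball about $w$ lies in $W'\setminus\Omega$. It cannot meet $U_{W'}$, because $w\notin U_{W'}$. So $w\in\inte S_{W'}$, which forces $x^*=0$. Thus $w\in\Omega\subseteq S_W\subseteq S_{W'}$. Finally, a Fr\'echet normal to a set at $w$ is a Fr\'echet normal to each subset containing $w$.
\end{pf}

\begin{Proposition}\label{frechet} Let $W$ and $\eta$ be as in Lemma {\rm\ref{exit}}. If $\|x-\ox\|<\eta$, $|T(x)-\ot|<\eta$ and $x^*\in\hd T(x)$, then
\[
x^*\in\hN(\Pi(x);S_W)\quad\mbox{and}\quad\la x^*,-v\ra\leq1.
\]
The inequality is an equality if $x\notin\Omega$.
\end{Proposition}
\begin{pf} If $h$ is small and $\Pi(x)+h\in S_W$, then Lemma \ref{exit} gives $T(x+h)\leq T(x)$. Hence $\la x^*,h\ra\leq o(\|h\|)$ for such $h$. The inequality follows from (\ref{shift}). If $x\notin\Omega$, then $T(x+sv)=T(x)-s$ for small $|s|$, which gives equality.
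\end{pf}

The next result sharpens the upper estimates in \cite[Theorems 3.19 and 3.21]{nz}. For continuous $T$ it gives equalities, without the lower calmness and the property $P$ assumed in \cite[Theorem 3.19]{nz}.

\begin{Theorem}\label{subdiff} For $\ox\in\dom T\setminus\Omega$,
\[
\partial T(\ox)\subseteq\{x^*\in\cN\mid\la x^*,v\ra=-1\},\qquad\partial^\infty T(\ox)\subseteq\{v\}^\perp\cap\cN.
\]
Both inclusions are equalities if $X$ is Asplund and $T$ is continuous around $\ox$.
\end{Theorem}
\begin{pf} If $x_k\to\ox$ and $T(x_k)\to\ot$, then $\Pi(x_k)\to\tx$. The inclusions thus follow from Proposition \ref{frechet}, applied for each $W$.

For the equalities, take a ball $B(\ox;\rho)$ that misses $\Omega$ and on which $T$ is finite and continuous. We claim that for $(x,t)$ near $(\ox,\ot)$,
\[
T(x)\leq t\iff x+tv\in S_\rho.
\]
The implication $\Leftarrow$ is Lemma \ref{exit}. If $x+tv\in U_\rho$, then Lemma \ref{key}(1) and (\ref{shift}) give $\ot<T(x+(t-\ot)v)=T(x)-(t-\ot)$, so $T(x)>t$. This proves the claim.

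By the claim, if $w\in S_\rho$ is near $\tx$ and $x^*\in\hN(w;S_\rho)$, then $(x^*,\la x^*,v\ra)\in\hN((w-\ot v,\ot);\epi T)$. Passing to the limit gives $(x^*,\la x^*,v\ra)\in N((\ox,\ot);\epi T)$ for every $x^*\in\cN$. It remains to apply (F2).
\end{pf}

\section{Lipschitz Properties}

\subsection{Exact criteria}

We first treat arbitrary normed spaces, with the conventions $\dist(v,\emptyset)=\infty$, $1/0=\infty$ and $1/\infty=0$. The formula below is a local and exact counterpart of the global estimate in \cite[Proposition 4.1]{nz}.

\begin{Theorem}\label{primal} Let $\ox\in\dom T$ and $\kappa:=\sup_{r>0}\dist(v,X\setminus C_r)$. Then
\[
\lip T(\ox)=1/\kappa.
\]
In particular, $T$ is Lipschitz around $\ox$ if and only if $v\in\inte C_r$ for some $r>0$.
\end{Theorem}
\begin{pf} If $T$ has Lipschitz constant $\ell>0$ on $B(\ox;\rho)$, then $B(v;1/\ell)\subseteq C_\rho$ by Lemma \ref{key}(3). Hence $\lip T(\ox)\geq1/\kappa$.

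For the reverse inequality, let $0<\ve<\kappa$. Choose $r$ such that $C_r$ contains the closed ball of radius $\ve$ about $v$. Take $\eta$ from Lemma \ref{exit} for $W=B(\tx;r)$, so small that $\eta(1+\|v\|)<r$. Consider distinct $x,y\in B(\ox;\eta)$, put $\tau:=\|y-x\|/\ve$, and suppose that
\begin{equation}\label{proviso}
|T(x)-\ot|+\tau<\eta.
\end{equation}
Then $\Pi(x)\in\Omega\cap B(\tx;r)$, and (\ref{C1}) yields
\[
y+(T(x)+\tau)v=\Pi(x)+\tau\Big(v+\frac{y-x}{\tau}\Big)\in S_r.
\]
By Lemma \ref{exit},
\begin{equation}\label{est}
T(y)\leq T(x)+\|y-x\|/\ve.
\end{equation}
The case $x=\ox$ shows that $T$ is upper semicontinuous at $\ox$, and hence continuous at $\ox$. Therefore (\ref{proviso}), and with it (\ref{est}), holds for all distinct $x,y$ near $\ox$. So $\lip T(\ox)\leq1/\ve$, and we let $\ve\uparrow\kappa$.
\end{pf}

The dual form of this criterion reads as follows.

\begin{Theorem}\label{dual} Let $X$ be Asplund and $\ox\in\dom T$. The following are equivalent:\\[1ex]
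{\rm(1)} $T$ is Lipschitz around $\ox$.\\
{\rm(2)} $\{v\}^+\cap\cN=\{0\}$, and $S_r$ is SNC at $\tx$ for some $r>0$.\\[1ex]
If $\ox\notin\Omega$, one may replace $\{v\}^+$ by $\{v\}^\perp$. If $\dim X<\infty$, the SNC condition is automatic and
\begin{equation}\label{mod}
\lip T(\ox)=\sup\{\|x^*\|\mid x^*\in\cN,\ \la x^*,-v\ra\leq1\}.
\end{equation}
\end{Theorem}
\begin{pf} Assume (1), and let $0<\ve<\kappa$. By Proposition \ref{cone}(2), there is $r>0$ with
\[
\ve\|x^*\|\leq\la x^*,-v\ra\quad\mbox{for all }w\in S_r\cap B(\tx;r),\ x^*\in\hN(w;S_r).
\]
So $S_r$ is SNC at $\tx$. As the dual norm is weak$^*$ lower semicontinuous, the inequality also holds on $\cN$. This gives (2), its variant with $\{v\}^\perp$, and the inequality $\geq$ in (\ref{mod}).

Assume that (1) fails. By (F1), there are $x_k\to\ox$ with $T(x_k)\to\ot$, and $x_k^*\in\hd T(x_k)$ with $\|x_k^*\|\to\infty$. Along a subsequence, $x_k^*/\|x_k^*\|$ converges weak$^*$ to some $y^*$. By Proposition \ref{frechet}, for each $W$ these unit vectors eventually belong to $\hN(\Pi(x_k);S_W)$. Thus $y^*\in\cN$, and $y^*\neq0$ if some $S_r$ is SNC at $\tx$. The same proposition gives $\la y^*,v\ra\geq0$, with equality if $\ox\notin\Omega$. Hence (2) and its variant fail. In finite dimensions, the positive multiples of $y^*$ show that both sides of (\ref{mod}) are infinite.

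It remains to prove $\leq$ in (\ref{mod}) when $\dim X<\infty$ and $0<L:=\lip T(\ox)<\infty$. Now (F1) provides $x_k$ and $x_k^*\in\hd T(x_k)$ with $x_k\to\ox$, $T(x_k)\to\ot$ and $\|x_k^*\|>(1-1/k)L$. The sequence $(x_k^*)$ is bounded because $T$ is Lipschitz around $\ox$. Any cluster point $x^*$ satisfies $x^*\in\cN$, $\la x^*,-v\ra\leq1$ and $\|x^*\|\geq L$.
\end{pf}

We can also say exactly what condition (\ref{old}) requires beyond Lipschitz continuity. Call $\Omega$ \emph{one-sided} at $\tx$ if for each $r>0$ there is $\delta\in(0,r]$ such that $B(\tx;\delta)\setminus\Omega$ lies in a single component of $B(\tx;r)\setminus\Omega$. It suffices to check this for small $r$.

\begin{Corollary}\label{onesided} Let $\ox\in\dom T\setminus\Omega$. Then $T$ is Lipschitz around $\tx$ if and only if $T$ is Lipschitz around $\ox$ and $\Omega$ is one-sided at $\tx$. In finite dimensions, both statements are equivalent to {\rm(\ref{old})}.
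\end{Corollary}
\begin{pf} Put $D_r:=C(B(\tx;r),B(\tx;r)\setminus\Omega)$. By Theorem \ref{primal} and Proposition \ref{cone}(3), applied at $\tx$, the function $T$ is Lipschitz around $\tx$ if and only if $v\in\inte D_r$ for some, and then all smaller, $r$.

Suppose that $v\in\inte D_r$. Since segments are connected, (\ref{C2}) gives $D_r\subseteq C_r$. So $T$ is Lipschitz around $\ox$. Fix $s>0$ with $\tx-sv\in U_r$. If $z\notin\Omega$ is close to $\tx$, then $z-sv\in U_r$, and $[z-sv,z]\subseteq B(\tx;r)\setminus\Omega$ because $v\in D_r$. Hence $z\in U_r$, which proves one-sidedness.

Conversely, let $v\in\inte C_r$ and let $\Omega$ be one-sided at $\tx$. Then $B(\tx;\delta)\setminus\Omega\subseteq U_r$ for some $\delta\in(0,r]$, and (\ref{C2}) gives $C_r\subseteq D_\delta$. The last assertion is Theorem \ref{dual} at $\tx$.
\end{pf}

The proof of one-sidedness used only $v\in D_r$, which holds when $v\in\Omega_\infty$. Thus Theorem \ref{dual} and Corollary \ref{onesided} contain \cite[Theorem 4.7]{nz}.

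\begin{Example}\label{ex}{\rm (1) In $\R^2$, let $v=(0,1)$, $\ox=(0,-1)$ and
\[
\Omega_1:=\{(0,0)\},\qquad\Omega_2:=(\R\times\{0\})\cup\{(0,1/k)\mid k=1,2,\ldots\}.
\]
For both targets, $\tx=(0,0)$ and $N(\tx;\Omega_i)=\R^2$. For $\Omega_1$, one has $\cN=\R^2$, and $T$ is not finite around $\ox$. For $\Omega_2$, one has $\cN=\R_+(0,-1)$, and $T$ is affine around $\ox$.\\[1ex]
(2) The SNC condition cannot be omitted. Let $\Omega:=\{x\in\ell^2\mid|x_k|\leq1/k\mbox{ for all }k\}$ and $\ox=0$. Then $\cN=\{0\}$, but $\dom T=\Omega-\R_+v$ is $\sigma$-compact and so has empty interior.}
\end{Example}

\subsection{Exceptional directions}

We now let the direction vary. Denote by $E(\Omega)$ the set of all $v\neq0$ for which there is a point around which $T_v(\cdot;\Omega)$ is continuous but not Lipschitz. For $v\notin E(\Omega)$, this function is locally Lipschitz on every open set on which it is finite and continuous.

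Continuity places $v$ in a convex cone, and Lipschitz continuity places it in the interior. Since arrival sides are components determined by $\Omega$ alone, countably many cones serve all points and all directions at once.

\begin{Theorem}\label{generic} Let $X$ be a separable normed space. Then there are countably many closed convex cones $K_j\subseteq X$ such that
\[
E(\Omega)\subseteq\bigcup_j\bd K_j.
\]
In particular, $E(\Omega)$ is of first category. If $X=\R^n$, its Hausdorff dimension is at most $n-1$. If $X=\R^2$, it consists of at most countably many rays.
\end{Theorem}
\begin{pf} Fix a countable base $\mathcal W$ of open balls. Consider the pairs $(W,U)$ in which $W\in\mathcal W$ and $U$ is either $W\setminus\Omega$ or one of its components. The components are open and disjoint, so there are countably many pairs. Let the $K_j$ be the cones $C(W,U)$, which are closed and convex by Proposition \ref{cone}(1).

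Let $v\neq0$ lie in no $\bd K_j$, and suppose that $T$ is finite and continuous on $B(\ox;\rho)$. Choose $W\in\mathcal W$ with $\tx\in W\subseteq B(\tx;\rho)$. Then $C(W,U_W)$ is one of the $K_j$, and it contains $v$ by Lemma \ref{key}(2). Hence $v\in\inte C(W,U_W)$. By Proposition \ref{cone}(3), $v\in\inte C_r$ as soon as $B(\tx;r)\subseteq W$. Theorem \ref{primal} shows that $T$ is Lipschitz around $\ox$.

The boundary of a closed set is nowhere dense, and that of a convex set in $\R^n$ has dimension at most $n-1$. The boundary of a planar convex cone lies in two rays, and $E(\Omega)$ is invariant under positive scaling. The remaining assertions follow.
\end{pf}

In $\R^n$, nothing more can be said about the smallness of $E(\Omega)$.

\begin{Theorem}\label{sharp} Let $n\geq2$, and let $K_1,K_2,\ldots$ be closed convex cones in $\R^n$. Then there is a compact set $\Omega$ with $\bigcup_j\bd K_j\setminus\{0\}\subseteq E(\Omega)$.
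\end{Theorem}
\begin{pf} The set $\bd K_j$ is covered by the boundaries of the intersections of $K_j$ with the closed orthants. An intersection with empty interior lies in a hyperplane, which is covered by the boundaries of the orthants of a suitable basis. We may therefore assume that each $K_j$ is pointed and has nonempty interior.

Let $K$ be such a cone. In suitable linear coordinates $(y,s)\in\R^{n-1}\times\R$, one has $K=\epi p$, where $p$ is finite, sublinear, and positive away from $0$. Put
\[
\varphi(y,s):=s-\arctan p(y),\qquad\Omega_K:=\{x\mid\varphi(x)\geq0,\ \|x\|\leq1\}.
\]
A nonzero $v\in\bd K$ has the form $(h,p(h))$ with $h\neq0$. For $t>0$,
\[
\arctan p(y+th)\leq\arctan\big(p(y)+tp(h)\big)<\arctan p(y)+tp(h).
\]
So $t\mapsto\varphi(x+tv)$ is strictly increasing for every $x$. Let $\ox:=-\lambda v$, where $\lambda\|v\|=1/2$, and note that $\varphi(0)=0$. For $x$ near $\ox$, the function $t\mapsto\varphi(x+tv)$ thus has a unique zero, which is close to $\lambda$ and depends continuously on $x$. This zero is $T(x)=T_v(x;\Omega_K)$, so $T$ is continuous around $\ox$.

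For small $t>0$, set $x_t:=\ox-\big(0,\,tp(h)-\arctan(tp(h))\big)$. Then
\[
x_t+(\lambda+t)v=(th,\arctan p(th))
\]
is a zero of $\varphi$. Hence $T(x_t)-T(\ox)=t$, while $\|x_t-\ox\|=O(t^3)$. Therefore $v\in E(\Omega_K)$.

This argument involves only points of the open unit ball, and it is unaffected by translations and positive dilations. Choose pairwise disjoint closed balls that converge to a point outside all of them. Place the corresponding copy of $\Omega_{K_j}$ in the $j$th ball. The union of these copies and the limit point is the required set.
\end{pf}

\begin{Remark}{\rm (1) Continuity at the single point $\ox$ is not enough in Theorem \ref{generic}. Let $\Omega$ be the complement of an open disc in $\R^2$. For every $v$, the function $T$ is continuous at the two points where $v$ is tangent to the circle, but it is not Lipschitz around them.\\[1ex]
(2) Separability cannot be dropped. In $\ell^\infty$ there is a family $(a_v)_{v\neq0}$, indexed by all nonzero vectors, with mutual distances at least $3$. Choose $y_v^*\neq0$ and $z_v^*$ with $\la y_v^*,v\ra=0$ and $\la z_v^*,v\ra=1$. The set
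\[
\Omega:=\bigcup_{v\neq0}\{a_v+x\mid\|x\|\leq1,\ \la y_v^*,x\ra\leq\la z_v^*,x\ra^3\}
\]
is closed, and $T_v(a_v+x;\Omega)=\la y_v^*,x\ra^{1/3}-\la z_v^*,x\ra$ for $x$ near $-v/(2\|v\|)$. So every direction is exceptional.}
\end{Remark}

\section{Applications to Control and Location Problems}

The results above pass to vector fields by a change of coordinates, and then to linear control systems by adding time as a variable. In the first two subsections, $\Omega$ is a nonempty closed subset of the Euclidean space $\R^n$, and $\mathcal W$ is a countable base of open balls.

\subsection{Hitting times of flows}

Let $V$ be a $C^1$ vector field on $\R^n$ with local flow $\Phi_t$, and put
\[
\tau_V(x):=\inf\{t\geq0\mid\Phi_t(x)\mbox{ is defined and belongs to }\Omega\}.
\]
For $\ox\notin\Omega$ with $\ot:=\tau_V(\ox)<\infty$, let $\tx:=\Phi_{\ot}(\ox)$. Define $U_W$, $S_W$ and $\cN$ as before, with $\Phi_{-s}(\tx)$ in place of $\tx-sv$. Lemma \ref{nested} holds with the same proof.

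\begin{Proposition}\label{flow} In this setting, the following hold:\\[1ex]
{\rm(1)} $\tau_V$ is Lipschitz around $\ox$ if and only if $\{V(\tx)\}^\perp\cap\cN=\{0\}$.\\
{\rm(2)} If $\tau_V$ is continuous around $\ox$, then every sufficiently small open neighborhood $W$ of $\tx$ satisfies $\la\xi,V(w)\ra\leq0$ for all $w\in W\cap S_W$ and $\xi\in\hN(w;S_W)$.
\end{Proposition}
\begin{pf} Since $\ox\neq\tx$, one has $V(\tx)\neq0$. By the straightening theorem, there are $s\in(0,\ot)$ and a $C^1$ diffeomorphism $\Psi$ of an open neighborhood $W_0$ of $\tx$ onto $B(0;2s)$ with $\Psi(\tx)=0$ and $D\Psi(w)V(w)=e_1$ on $W_0$. The set
\[
\Omega':=\Psi(\Omega\cap W_0)\cup\big(\R^n\setminus B(0;2s)\big)
\]
is closed. The map $\Theta:=\Psi\circ\Phi_{\ot-s}$ is a local diffeomorphism at $\ox$, with $\Theta(\ox)=-se_1$. For $x$ near $\ox$, the trajectory from $x$ misses $\Omega$ during $[0,\ot-s]$, and so
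\[
\min\{\tau_V(x),\ot+s\}=\ot-s+\min\{T_{e_1}(\Theta(x);\Omega'),2s\}.
\]
Hence $\tau_V$ is continuous (resp.\ Lipschitz) around $\ox$ if and only if $T_{e_1}(\cdot;\Omega')$ is so around $-se_1$.

For $W\subseteq W_0$, the map $\Psi$ carries $U_W$ onto the arrival side of $\Omega'$ in $\Psi(W)$. Fr\'echet and limiting normals correspond under $\xi=D\Psi(w)^*\xi'$, and $\la\xi,V(w)\ra=\la\xi',e_1\ra$. Thus (1) follows from Theorem \ref{dual}. By Lemma \ref{key}(2) and Proposition \ref{cone}(2), the inequality in (2) holds for $W=\Psi^{-1}(B(0;\rho))$ with $\rho$ small. By Lemma \ref{nested}, it then holds for all smaller $W$.
\end{pf}

\begin{Theorem}\label{family} Let $V_0,\ldots,V_m$ be $C^1$ vector fields that span $\R^n$ at each point of $\Omega$, and put $V^p:=V_0+\sum_{i=1}^mp_iV_i$. There are countably many closed convex sets $P_j\subseteq\R^m$ with the following property. If $p\notin\bigcup_j\bd P_j$ and $\tau_{V^p}$ is continuous around a point $\ox\notin\Omega$, then it is Lipschitz around $\ox$.
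\end{Theorem}
\begin{pf} For $W\in\mathcal W$ and a component $U$ of $W\setminus\Omega$, let
\[
P(W,U):=\{q\in\R^m\mid\la\xi,V^q(w)\ra\leq0\mbox{ for all }w\in W\setminus U,\ \xi\in\hN(w;\R^n\setminus U)\}.
\]
These countably many sets are closed and convex; they are the $P_j$. For $p$ and $\ox$ as in the statement, Proposition \ref{flow}(2) gives $W\in\mathcal W$ containing $\tx$ with $p\in P(W,U_W)$. So $p$ is an interior point of this set.

Let $\xi\in\cN$ satisfy $\la\xi,V^p(\tx)\ra=0$. As $\xi\in N(\tx;S_W)$, the affine function $q\mapsto\la\xi,V^q(\tx)\ra$ is nonpositive on $P(W,U_W)$. It vanishes at the interior point $p$, so it vanishes identically. Thus $\xi$ is orthogonal to $V_0(\tx),\ldots,V_m(\tx)$, and $\xi=0$. Proposition \ref{flow}(1) now applies.
\end{pf}

\subsection{Linear control systems}

Let $A$ be an $n\times n$ matrix and $F\subseteq\R^n$ a nonempty compact convex set. Given a drift $p\in\R^n$, consider
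\begin{equation}\label{sys}
\dot y(t)=Ay(t)+u(t)+p,\qquad u(t)\in F,\qquad y(0)=x,
\end{equation}
with measurable controls. Let $\cT_p(x)$ be the infimum of the times $t\geq0$ at which some solution lies in $\Omega$. For $A=0$, this is the minimal time function with constant dynamics $F+p$ of \cite{mn,nl}. If also $F=\{0\}$, it is (\ref{T}). No controllability and no regularity of $\Omega$ are assumed.

\begin{Theorem}\label{control} There are countably many closed convex sets in $\R^n$ such that, for every $p$ outside their boundaries, $\cT_p$ is locally Lipschitz on each open set on which it is finite and continuous. In particular, this holds for almost every $p$.
\end{Theorem}
\begin{pf} Put $M(t):=\int_0^te^{-sA}ds$. For $t\geq0$, let $G(t)$ be the set of all integrals $\int_0^te^{-sA}u(s)\,ds$ of admissible controls. The sets $G(t)$ are compact and depend continuously on $t$. Hence
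\[
R:=\{(z,t)\in\R^{n+1}\mid t\geq0,\ e^{tA}(z+G(t))\cap\Omega\neq\emptyset\}
\]
is closed. It does not depend on $p$, and variation of constants gives
\[
\cT_p(x)=\inf\{t\geq0\mid(x+M(t)p,t)\in R\}.
\]
In particular, $\cT_p$ is lower semicontinuous, and the infimum is attained when finite.

\emph{Points outside the target.} The fields $V_0:=(0,1)$ and $V_i(z,t):=(e^{-tA}e_i,0)$, $i=1,\ldots,n$, span $\R^{n+1}$ everywhere. The trajectories of $V^p$ are the curves $t\mapsto(x+M(t)p,t)$. Let $\tau_{V^p}$ be the hitting time of $R$. If $\ox\notin\Omega$, then $(\ox,0)\notin R$, and therefore
\[
\tau_{V^p}(z,t)=\cT_p(z-M(t)p)-t\quad\mbox{for }(z,t)\mbox{ near }(\ox,0).
\]
So $\cT_p$ is continuous (resp.\ Lipschitz) around $\ox$ exactly when $\tau_{V^p}$ is so around $(\ox,0)$. Theorem \ref{family}, applied to $R$, supplies countably many convex sets that handle all such $\ox$.

\emph{Points of the target.} Put $H_q(w,\xi):=\min_{u\in F}\la\xi,Aw+u\ra+\la\xi,q\ra$. We add to our collection the closed convex sets
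\[
Q(W):=\{q\mid H_q(w,\xi)\leq0\mbox{ for all }w\in W\cap\Omega,\ \xi\in N(w;\Omega)\},\qquad W\in\mathcal W.
\]
Let $\ox\in\Omega\cap W$ with $W\in\mathcal W$. Suppose that $\cT_p$ is finite and continuous on $W$ and that $p\notin\bd Q(W)$.

We first show that $p\in Q(W)$. Limiting normals are limits of proximal normals \cite[Exercise 6.18]{rw}. So if $p\notin Q(W)$, there are $w\in W\cap\Omega$ and $\xi$ with $H_p(w,\xi)>0$ and $B(c;\|\xi\|)\cap\Omega=\emptyset$, where $c:=w+\xi$. For $y$ in some neighborhood of $w$, one has $\la c-y,Ay+u+p\ra>0$ for all $u\in F$. All trajectories starting close enough to $w$ remain in this neighborhood for a common time $t_0>0$, during which $\|y(t)-c\|$ decreases. Hence $\cT_p(w+\lambda\xi)\geq t_0$ for small $\lambda>0$. This contradicts continuity, because $\cT_p(w)=0$.

Thus $p\in\inte Q(W)$, which gives the Petrov condition
\begin{equation}\label{petrov}
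H_p(\ox,\xi)<0\quad\mbox{for all nonzero }\xi\in N(\ox;\Omega).
\end{equation}
That such a condition implies Lipschitz continuity is classical (cf.\ \cite{wz}); we include the short argument. If $\cT_p$ is not Lipschitz around $\ox$, then (F1) gives $x_k\to\ox$ with $t_k:=\cT_p(x_k)\to0$, and $\zeta_k\in\hd\cT_p(x_k)$ with $\|\zeta_k\|\to\infty$. We may assume that $\zeta_k/\|\zeta_k\|\to\xi$.

Let $w_k\in\Omega$ be the endpoint of an optimal trajectory from $x_k$; then $w_k\to\ox$. For any $w\in\Omega$, the same control steers $x_k+e^{-t_kA}(w-w_k)$ to $w$ in time $t_k$. It follows that $(e^{-t_kA})^*\zeta_k\in\hN(w_k;\Omega)$, and so $\xi\in N(\ox;\Omega)$. Next, run (\ref{sys}) backward from $x_k$ for a time $s$ with a constant control $u\in F$. At the point reached, $\cT_p\leq t_k+s$. Letting $s\downarrow0$ gives $\la\zeta_k,Ax_k+u+p\ra\geq-1$. Hence $H_p(\ox,\xi)\geq0$, contrary to (\ref{petrov}).
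\end{pf}

\begin{Remark}{\rm For the double integrator with target $\{0\}$, the minimal time function is continuous on the plane and fails to be Lipschitz along the switching curve; see \cite{cnn} for general normal systems. Theorem \ref{control} shows that this behavior requires an exceptional drift, whatever the closed target. We make no such claim for nonlinear control systems, where the set $R$ would depend on $p$.}
\end{Remark}

\subsection{Location problems}

Given nonempty closed sets $\Omega_0,\ldots,\Omega_m\subseteq X$ and nonzero vectors $v_1,\ldots,v_m$, the location problem of \cite{nz} is
\begin{equation}\label{loc}
\mbox{minimize }\sum_{i=1}^mT_{v_i}(x;\Omega_i)\mbox{ over }x\in\Omega_0.
\end{equation}
The optimality conditions in \cite[Theorem 5.3]{nz} assume that the summands are Lipschitz. For typical directions continuity suffices, and the multipliers can be taken in the arrival normal cones.

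\begin{Corollary} Let $X$ be a separable Asplund space, and let each $v_i$ lie outside the first category set $E(\Omega_i)$. Suppose that $\ox$ solves {\rm(\ref{loc})} and that each $T_{v_i}(\cdot;\Omega_i)$ is continuous around $\ox$. Then there are $x_1^*,\ldots,x_m^*\in X^*$ such that:\\[1ex]
{\rm(1)} $x_i^*\in\cN_{v_i}(\ox;\Omega_i)$ for each $i$.\\
{\rm(2)} $\la x_i^*,-v_i\ra\leq1$ for each $i$, with equality if $\ox\notin\Omega_i$.\\
{\rm(3)} $-\sum_{i=1}^mx_i^*\in N(\ox;\Omega_0)$.
\end{Corollary}
\begin{pf} The sets $E(\Omega_i)$ are of first category by Theorem \ref{generic}, and the choice of the $v_i$ makes each summand Lipschitz around $\ox$. As in \cite{nz}, Fermat's rule and the sum rule \cite[Theorem 3.36]{mor} then give
\[
0\in\sum_{i=1}^m\partial T_{v_i}(\ox;\Omega_i)+N(\ox;\Omega_0).
\]
Passing to the limit in Proposition \ref{frechet} shows that each element of $\partial T_{v_i}(\ox;\Omega_i)$ satisfies (1) and (2).
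\end{pf}

\begin{Remark}{\rm The restriction on the directions is needed. In $\R^2$, take $m=1$, $v_1=(0,1)$, $\Omega_0=\{(0,-1)\}$ and $\Omega_1=\{(a,b)\mid a\leq b^3\}$. The cost $\max\{a^{1/3}-b,0\}$ is continuous. All normals to $\Omega_1$ at the origin are orthogonal to $v_1$, so (1) and (2) cannot both hold.}
\end{Remark}

\end{document}
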